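# The Combinatorial Diameter of Multi-Parametric Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnström and Axehill showed that the optimal active sets of a multi-parametric quadratic program are connected by steps that add or remove one constraint. We ask how many such steps can be needed. For programs with $m$ constraints, we prove that the worst case is $2^m/\sqrt m$, up to polylogarithmic factors. The upper bound holds for any number of parameters and any degeneracy. The lower bound needs only one parameter, nonnegativity constraints, and a Hessian arbitrarily close to the identity. For active sets whose critical regions intersect, we show that a polynomial bound is equivalent to the polynomial Hirsch conjecture for polyhedra.

## I. Introduction

Explicit model predictive control [2] replaces online optimization by a precomputed solution of a multi-parametric quadratic program (mpQP)

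$$\underset{x}{\text{minimize}}\ \ \tfrac12x^THx+f(\theta)^Tx\qquad\text{subject to}\ \ Ax\le b(\theta).\tag{1}$$

Here $H\succ0$, $A\in\mathbb R^{m\times n}$, the maps $f$ and $b$ are affine, and $\theta$ ranges over a polyhedron $\Theta_0$.

Arnström and Axehill [1] compute this solution by a graph search. The nodes are active sets, and an edge adds or removes one constraint. Their method is correct because the optimal active sets are connected in this graph. Connectedness does not say how deep the search must go, and that depth limits the parallel version that they propose as future work.

This paper determines the worst-case depth. Let $D(m)$ be the largest number of steps needed between two optimal active sets of an mpQP with $m$ constraints. We prove that, for absolute constants $c,C>0$ and all large $m$,

$$\frac{c}{\log^9m}\cdot\frac{2^m}{\sqrt m}\ \le\ D(m)\ \le\ C\sqrt{\log m}\cdot\frac{2^m}{\sqrt m}.\tag{2}$$

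The contributions are:

1. A characterization of the distance between geometrically adjacent active sets by diameters of polyhedra (Theorem 1). It also repairs a step in the connectedness proof of [1].
2. The upper bound in (2), through an isoperimetric property of optimal active sets (Lemma 1 and Theorem 2).
3. A construction that gives the lower bound in (2) (Theorem 3).

Section II states the problem. Section III proves the results and relates them to earlier work. Three proofs are deferred to the Appendix.

*Notation.* We write $[m]=\{1,\dots,m\}$ and $a_+=\max(a,0)$. The complement of $\mathcal A\subseteq[m]$ is $\bar{\mathcal A}$, and $\triangle$ is the symmetric difference. Subscripts select rows.

## II. Preliminaries

### A. Optimal active sets

Put $Q=AH^{-1}A^T$ and $d(\theta)=b(\theta)+AH^{-1}f(\theta)$. A set $\mathcal A\subseteq[m]$ is *optimal at* $\theta$ if the KKT system

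$$\mu=Q\lambda+d(\theta),\qquad\lambda,\mu\ge0,\qquad\mu_{\mathcal A}=0,\qquad\lambda_{\bar{\mathcal A}}=0\tag{3}$$

is solvable. The vector $\mu$ is then the slack of the unique optimizer.

The *critical region* $\Theta_{\mathcal A}$ consists of all $\theta\in\Theta_0$ at which $\mathcal A$ is optimal, and $\mathbb A=\{\mathcal A:\Theta_{\mathcal A}\neq\emptyset\}$. The subfamily $\mathbb A^{\rm LICQ}$ consists of the sets for which $A_{\mathcal A}$ has linearly independent rows.

We use two standard facts. First, (3) is solvable exactly when $d(\theta)$ lies in a closed polyhedral cone that depends on $\mathcal A$. Second, by Carathéodory's theorem, some member of $\mathbb A^{\rm LICQ}$ is optimal at every feasible $\theta\in\Theta_0$.

### B. Combinatorial distance

**Definition 1 (Adjacency and valid sequences [1]).** Two sets in $\mathbb A$ are *geometrically adjacent* if their critical regions intersect. They are *combinatorially adjacent* if they differ in exactly one index. A sequence in $\mathbb A$ is *valid* if any two consecutive sets are combinatorially adjacent and at least one of the two is in $\mathbb A^{\rm LICQ}$.

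Let $\operatorname{dist}(\mathcal A,\tilde{\mathcal A})$ be the least number of steps in a valid sequence from $\mathcal A$ to $\tilde{\mathcal A}$.

> **Problem 1.** Determine $D(m)$, the maximum of $\operatorname{dist}(\mathcal A,\tilde{\mathcal A})$ over all mpQPs with $m$ constraints and all $\mathcal A,\tilde{\mathcal A}\in\mathbb A^{\rm LICQ}$.

### C. Existing bounds

A line in parameter space can meet exponentially many critical regions [3]–[5]. Such counts do not bound the distance from below, because sets with distant regions can be combinatorially adjacent. For example, if all $2^m$ sets are in $\mathbb A^{\rm LICQ}$, the graph is the hypercube and its diameter is $m$. Constructions that spend two constraints per doubling [6], [7] have only about $2^{m/2}$ regions, which caps the distances they can give.

In the other direction, the hypercube has induced paths of length $\Omega(2^m)$ [8]. Connectedness alone therefore cannot improve the trivial bound $D(m)<2^m$ by more than a constant factor.

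## III. The length of valid sequences

We treat geometrically adjacent sets first, since the general upper bound uses this case.

### A. Geometrically adjacent active sets

Let $\Delta_n$ be the largest diameter of the vertex-edge graph of a pointed $n$-dimensional polyhedron with at most $2n$ facets. Klee and Walkup [9] showed that the maximum is attained by a simple polyhedron and that $\Delta_4\ge5$. Todd [10] showed that $\Delta_n\le n^{\log_2n}$.

> **Theorem 1 (Local distance).** If $\operatorname{rank}A\le n$ and $\mathcal A,\tilde{\mathcal A}\in\mathbb A^{\rm LICQ}$ are geometrically adjacent, then
> $$\operatorname{dist}(\mathcal A,\tilde{\mathcal A})\le2\Delta_n+2n.$$
> Some mpQP with $n$ variables has such a pair, with full-dimensional critical regions, at distance $2\Delta_n$.

*Proof.* Given in Appendix A. ∎

The polynomial Hirsch conjecture for polyhedra says that the diameter is bounded by a polynomial in the number of facets. Taking a product with an orthant preserves the graph, so the conjecture is equivalent to $\Delta_n=n^{O(1)}$. By Theorem 1, it is also equivalent to a polynomial bound on the local distance.

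**Corollary 1 (Connectedness [1]).** Any two members of $\mathbb A^{\rm LICQ}$ are at finite distance.

*Proof.* A segment between their regions consists of feasible parameters. It is covered by the finitely many closed regions of $\mathbb A^{\rm LICQ}$, so a chain of geometrically adjacent sets joins the pair. Apply Theorem 1 to each link. ∎

**Remark 1 (The construction in [1]).** Algorithm 2 in the appendix of [1] changes only indices in $\mathcal A\triangle\tilde{\mathcal A}$, each at most once. It would give a distance of at most $2n$, whereas Theorem 1 gives a distance of at least $10$ for $n=4$. The gap is in Lemma 4 of [1], whose proof does not check the signs of the multipliers after an exchange. By Corollary 1, the main theorem and the solver of [1] remain correct.

### B. An upper bound for every mpQP

**Definition 2 (Generic line).** An mpQP with $\Theta_0=[0,1]$ is *generic* if every subspace $V$ spanned by columns of $[\,I\ \ Q\,]$ satisfies:

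- (G1) If $\dim V\le m-2$, then $d(\theta)\notin V$ for all $\theta\in[0,1]$.
- (G2) If $\dim V\le m-1$, then $d(0),d(1)\notin V$.

Call $(\mathcal A,i)$ a *boundary pair* if $\mathcal A\notin\mathbb A$ and $\mathcal A\triangle\{i\}\in\mathbb A$. An arbitrary family of subsets can have of order $m2^m$ boundary pairs. The next lemma shows that $\mathbb A$ has far fewer.

**Lemma 1 (Few boundary pairs).** Let $m\ge2$ and $\kappa=3+\sqrt{6m\ln(2m+2)}$. A generic mpQP has at most $(6\kappa+1)2^m$ boundary pairs.

*Proof.* Drop complementarity from (3) to obtain the pointed polyhedron

$$P=\{(\theta,\lambda)\in\mathbb R^{m+1}:\ 0\le\theta\le1,\ \ \lambda\ge0,\ \ \mu=Q\lambda+d(\theta)\ge0\}.$$

By (G1), at least $m-1$ entries of $(\lambda,\mu)$ are positive at any point of $P$. By (G2), at least $m$ are positive when $\theta\in\{0,1\}$. Hence exactly $m+1$ of the $2m+2$ inequalities are tight at each vertex.

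Let $z_j^{\mathcal A}$ denote $\mu_j$ if $j\in\mathcal A$ and $\lambda_j$ otherwise. For $U\subseteq[m]$, define the face

$$G_U(\mathcal A)=P\cap\{z^{\mathcal A}_j=0\text{ for all }j\notin U\}.$$

It grows with $U$ and depends on $\mathcal A$ only outside $U$. Also, $\mathcal A\in\mathbb A$ if and only if $G_\emptyset(\mathcal A)\ne\emptyset$.

For each of the $2m$ variables $z\in\{\lambda_i,\mu_i\}$, fix an affine function $\phi_z$ by adding to $z$ a small generic positive combination of all the slacks of $P$. Then $\phi_z$ is nonnegative on $P$ and nonconstant on every edge. It is smaller at every vertex with $z=0$ than at every vertex with $z>0$.

*Step 1: Rising indices.* Let $(\mathcal A,i)$ be a boundary pair, and let $\phi=\phi_z$ for $z=z_i^{\mathcal A}$. The face $G_{\{i\}}(\mathcal A)$ is nonempty. Let $v$ be its vertex that minimizes $\phi$. Since $\mathcal A\notin\mathbb A$, we have $z_i^{\mathcal A}(v)>0$.

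The slacks that vanish at $v$ are the $z_j^{\mathcal A}$ with $j\ne i$, and two *extra* slacks $w_1,w_2$. Together they are affine coordinates, so

$$\phi=\phi(v)+\sum_{j\neq i}c_jz_j^{\mathcal A}+c'w_1+c''w_2.\tag{4}$$

All coefficients are nonzero, and $c',c''>0$ by minimality. Define

$$J=\{j\ne i:\ \text{neither }\lambda_j\text{ nor }\mu_j\text{ is an extra slack}\},\qquad R=\{j\in J:c_j>0\}.$$

Then $|J|\ge m-3$, and for $j\in J$ exactly one of $\lambda_j,\mu_j$ vanishes at $v$. For every $U\subseteq R$,

$$v\text{ is the unique minimizer of }\phi\text{ on }G_{U\cup\{i\}}(\mathcal A),\qquad G_U(\mathcal A)=\emptyset.\tag{5}$$

The first claim follows from (4). For the second, a vertex of $G_U(\mathcal A)$ would have $z_i^{\mathcal A}=0$, and hence a smaller value of $\phi$ than $v$.

*Step 2: At most $2^m$ pairs have $|R|<(m-\kappa)/2$.* Group the boundary pairs by $i$, by the two extra slacks, and by $\mathcal A\setminus J$. Pairs in one group share $J$ and $\phi$.

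Let $\mathcal A\ne\mathcal A'$ be in one group, with vertices $v,v'$, and suppose that they agree on the set $R$ of $\mathcal A$. Evaluate (4) at $v'$. Only terms with $j\in J\setminus R$ can be nonzero, and their coefficients are negative. The term of an index where $\mathcal A$ and $\mathcal A'$ differ is nonzero. Thus $\phi(v')<\phi(v)$.

Associate with $\mathcal A$ the function on $\{0,1\}^J$ that indicates agreement with $\mathcal A$ on $R$. It is a multilinear polynomial of degree $|R|$. When the group is ordered by $\phi(v)$, the values of these functions at the members of the group form a triangular matrix with unit diagonal. The functions are therefore linearly independent.

It follows that the group has at most $\sum_{a\le r}\binom{|J|}{a}$ members with $|R|\le r$. By Hoeffding's inequality, at most

$$2^{|J|}e^{-(\kappa-3)^2/(2m)}=2^{|J|}(2m+2)^{-3}$$

members have $|R|<(m-\kappa)/2$. There are at most $m(2m+2)^2$ choices of $i$ and the extra slacks, and for each there are $2^{m-|J|}$ choices of $\mathcal A\setminus J$. Summing proves the claim.

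*Step 3: At most $6\kappa2^m$ pairs have $|R|\ge(m-\kappa)/2$.* Fix a linear order on $[m]$, and let $U_i$ be the set of indices before $i$. If $U_i\subseteq R$, let the pair $(\mathcal A,i)$ *claim* the $2^{|U_i|}$ sets that agree with $\mathcal A$ outside $U_i$.

No set $\mathcal B$ is claimed twice. Indeed, by (5), $i$ is the first index with $G_{U_i\cup\{i\}}(\mathcal B)\neq\emptyset$. So $\mathcal B$ determines $i$, then $\phi$, and then the minimizer $v$. The zeros of $v$ determine $\mathcal A$ on $U_i\subseteq J$, and $\mathcal A$ agrees with $\mathcal B$ elsewhere.

Now order the indices by independent uniform labels in $[0,1]$. Given that $i$ has label $q$, the expected number of sets claimed by $(\mathcal A,i)$ is $(1+q)^{|R|}(1-q)^{m-1-|R|}$. If $|R|\ge(m-\kappa)/2$, this is at least

$$(1-q^2)^{m/2}(1-q)^{\kappa}\ \ge\ 1-\tfrac12mq^2-\kappa q.$$

Since $\kappa^2\ge m$, the right side is at least $1/2$ for $q\le1/(3\kappa)$. Each such pair thus claims at least $1/(6\kappa)$ sets in expectation. Only $2^m$ sets can be claimed, which completes the proof. ∎

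> **Theorem 2 (Upper bound).** $D(m)=O\big(2^m\sqrt{(\log m)/m}\big)$.

*Proof.* Consider first a generic mpQP. We show that every combinatorially adjacent pair in $\mathbb A$ is a valid step.

Suppose that $\mathcal B$ and $\mathcal B\cup\{j\}$, with $j\notin\mathcal B$, are optimal at $\theta$ and $\theta'$, and that $\mathcal B$ violates LICQ. Let $V$ be spanned by the columns of $Q$ and the unit vectors $e_i$, $i\notin\mathcal B$. A linear dependence among the rows of $A_{\mathcal B}$ gives a nonzero vector orthogonal to $V$, so $V$ is proper. By (3), $V$ contains $d(\theta)$ and $d(\theta')$. Since $d$ is affine, (G2) forces $\theta=\theta'$.

The optimal slack is unique, so the solution of (3) for $\mathcal B$ has $\mu_j=0$. Then $d(\theta)$ is spanned by the columns of $Q$ indexed by $\mathcal B$ and the $e_i$ with $i\notin\mathcal B\cup\{j\}$. This span has dimension at most $(|\mathcal B|-1)+(m-|\mathcal B|-1)=m-2$, contrary to (G1).

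A shortest valid sequence, say with $N$ steps, is therefore a shortest path in the subgraph of the hypercube induced by $\mathbb A$. Each member of $\mathbb A$ is adjacent to at most three sets on such a path. Counting the $m$ hypercube neighbors of each set on the path gives

$$m(N+1)\le3\cdot2^m+(6\kappa+1)2^m.\tag{6}$$

Now take any mpQP and $\mathcal A,\tilde{\mathcal A}\in\mathbb A^{\rm LICQ}$. Restrict the parameter to a segment from $\Theta_{\mathcal A}$ to $\Theta_{\tilde{\mathcal A}}$, parametrized by $[0,1]$. Replace $b$ by $b+\beta$ with $\beta>0$. The new problem is feasible on $[0,1]$, and it is generic for $\beta$ outside finitely many hyperplanes.

The cones associated with (3) are closed and the segment is compact. Hence, for small $\beta$, every optimal set of the new problem is in the original $\mathbb A$. For the same reason, a set that is optimal at an endpoint was optimal there before.

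Choose sets satisfying LICQ that are optimal at the two endpoints of the new problem. By Corollary 1 and (6), they are joined by at most $(6\kappa+4)2^m/m$ valid steps. In the original problem they are geometrically adjacent to $\mathcal A$ and $\tilde{\mathcal A}$, respectively. Since $\operatorname{rank}A\le m$, Theorem 1 adds at most $4m^{\log_2m}+4m$ steps. ∎

### C. A matching construction

We create many optimal sets by repeatedly folding an interval. We then remove shortcuts between them by encoding a checksum in $O(\log m)$ further constraints.

**Definition 3 (Cascade).** A *cascade* on $\theta\in[0,1]$ consists of units $x_i=(a_i)_+$, $i\in[m]$, where $a_i$ is affine in $\theta,x_1,\dots,x_{i-1}$. A set $\mathcal A$ declares its units *off* and the others *on*. It *fits* $\theta$ if $a_i\le0$ for the off units and $a_i\ge0$ for the on units.

**Lemma 2 (Realization).** For every cascade there is an mpQP with $\Theta_0=[0,1]$, constraints $x\ge0$ in $\mathbb R^m$, and $H$ arbitrarily close to $I$, in which every $\mathcal A\in\mathbb A$ fits some $\theta$. Moreover, sets optimal at $0$ fit $0$, and sets optimal at $1$ fit $1$.

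*Proof.* Given in Appendix B. ∎

Let $0<\gamma\le1/2$ and $\rho=1-\gamma$. A *chain* with skew $\gamma$, length $k$, and input $t_1\in[0,1]$ consists of the units

$$x_j=(t_j-\rho)_+,\qquad t_{j+1}=\frac{t_j-x_j/\gamma}{\rho}=\min\Big\{\frac{t_j}{\rho},\frac{1-t_j}{\gamma}\Big\},\qquad j\in[k].$$

Its *output* is $t_{k+1}$. Its *checksum* is

$$\psi=-\rho t_1+\sum_{j=1}^kx_j/\gamma\ \in\ [-1,k].$$

Record the states of the units as a *word* $s\in\{0,1\}^k$, with $1$ for on. The inputs that $s$ fits form a closed interval $I_s$, which the output maps affinely onto $[0,1]$. These intervals tile $[0,1]$. The *core* of $s$ is the part of $I_s$ with output in $[1/8,7/8]$. No other word fits a point of this core.

Given a *run length* $\ell\ge\log_2(2k)$, call a word *good* if it has no $\ell$ consecutive zeros. By a union bound, at least half of all words are good. The *tolerance* of the chain is $\eta=\gamma^2\rho^{2\ell}/40$.

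**Lemma 3 (Checksum).** The checksum varies by at most $1$ on each $I_s$. Moreover, let $t_1\in I_s$ and $t_1'\in I_{s'}$, where $s$ and $s'$ differ in exactly one letter.

- (a) If the two outputs are equal, the checksums differ by at most $1$.
- (b) If the outputs and the checksums each differ by at most $\eta$, the closed interval between $t_1$ and $t_1'$ meets no core of a good word.

*Proof.* Given in Appendix C. ∎

For skew $1/2$, every $I_s$ has length $2^{-k}$. Suppose a signal ranges over an interval of length $\Lambda$. Rescale it to $[0,1]$ and feed it to such a chain of length $\lceil\log_2(\Lambda/\delta)\rceil$. If one word of this chain fits two parameters, the two values of the signal differ by at most $\delta$. We call this chain a *meter of accuracy* $\delta$.

> **Theorem 3 (Lower bound).** For all large $m$ there is an mpQP with one parameter, constraints $x\ge0$ in $\mathbb R^m$, and $H$ arbitrarily close to $I$, that has two optimal active sets at distance $\Omega\big(2^m/(\sqrt m\log^9m)\big)$.

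*Proof.* Metering the whole range of a checksum would lose a factor of about $m$. However, most checksums lie in a window of width $O(\sqrt m)$. Inside that window, we reuse half of the meter for further folding.

*Step 1: The cascade.* Put

$$\ell=\lceil\log_2(2m)\rceil,\qquad h=\lceil\log_2(2\sqrt m)\rceil,\qquad W=2^h.$$

We use two chains.

| Chain | Length | Skew | Run length | Input | Output | Checksum | Tolerance |
|---|---|---|---|---|---|---|---|
| Outer | $k$ | $1/\ell$ | $\ell$ | $\theta$ | $t$ | $\psi$ | $\eta$ |
| Inner | $h$ | $1/2$ | $\lceil\log_2(2h)\rceil$ | $u$ | $\tau$ | $\psi_{\rm in}$ | $\eta_{\rm in}$ |

Both tolerances are $\Theta(\log^{-2}m)$. Let $\Psi(s)$ be the value of $\psi$ at the point of $I_s$ with $t=0$, and let $\bar\psi$ be its mean over all outer words. Define

$$\chi=|\psi-\bar\psi|,\qquad o=(\chi-W)_+,$$

$$u=(t-o/\eta)_++o/W^2,\qquad\zeta=(\chi-o)/W-\tau+(\tau-o/\eta)_+.$$

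Each of these four signals uses one new unit. Since $o\le k+1\le W^2$, both $u$ and $\zeta$ lie in $[0,1]$.

Finally, attach meters to $\zeta$, $t$, $\tau$ and $\psi_{\rm in}$, with accuracies $\eta/W$, $\eta$, $\eta_{\rm in}$ and $\eta_{\rm in}$. Choose $k$ so that there are $m$ units in total. Then

$$2^{m-k-h}=O\Big(\frac{W}{\eta^2}\cdot\frac{h}{\eta_{\rm in}^2}\Big)=O(\sqrt m\log^9m).\tag{7}$$

*Step 2: The other units determine $\psi$ to within $\eta$.* Suppose that one assignment of states to all units outside the outer chain fits two parameters. Write $\Delta$ for the difference of a signal between them. The unit in $\chi$ gives $|\Delta\psi|=|\Delta\chi|$.

If the unit in $o$ is off, then $\zeta=\chi/W$ at both parameters, and the meter on $\zeta$ gives $|\Delta\chi|\le\eta$.

Otherwise $\chi=W+o$ at both parameters. If the unit in $u$ or the unit in $\zeta$ is on, then $0\le o\le\eta$ at both. If both units are off, then $u=o/W^2$ and $\zeta=1-\tau$. The inner words agree, so

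$$|\Delta o|/W=W|\Delta u|=|\Delta\tau|=|\Delta\zeta|\le\eta/W.$$

In every case $|\Delta\psi|\le\eta$.

*Step 3: Marks.* By Lemma 3(a), changing one letter changes $\Psi$ by at most $1$. The Efron–Stein inequality gives $\operatorname{Var}\Psi\le k/4$ for a uniformly random word. By Chebyshev's inequality, at least three quarters of the words have $|\Psi-\bar\psi|\le\sqrt k$.

Call an outer word *regular* if it is good and satisfies this bound. At least a quarter of the words are regular. On the interval of a regular word we have $\chi\le\sqrt k+1\le W$, so $o=0$ and $u=t$.

A *mark* is a parameter in the core of a regular word at which $t$ is the midpoint of the interval of a good inner word. Three quarters of the inner midpoints lie in $[1/8,7/8]$, and at least half of the inner words are good. Hence there are at least $2^{k+h}/16$ marks.

*Step 4: Each step passes at most one mark.* Realize the cascade by Lemma 2. All sets satisfy LICQ. Take a valid sequence $\mathcal A_0,\dots,\mathcal A_N$ from a set optimal at $0$ to a set optimal at $1$. These two sets differ in the first unit, so $N\ge1$. Choose $\theta_r$ fitted by $\mathcal A_r$, with $\theta_0=0$ and $\theta_N=1$.

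Consider the closed interval between $\theta_r$ and $\theta_{r+1}$. If the step changes an outer unit, then Step 2, the meter on $t$, and Lemma 3(b) show that the interval contains no mark.

Otherwise the interval lies in one outer interval $I_s$. It contains no mark unless $s$ is regular, in which case $u=t$ is affine and injective on it. If the step changes an inner unit, the meters on $\tau$ and $\psi_{\rm in}$ and Lemma 3(b) again exclude marks. If it does not, $u$ stays in one inner interval, so there is at most one mark.

The $N$ intervals cover $[0,1]$. Hence $N\ge2^{k+h}/16$, and (7) completes the proof. ∎

**Remark 2 (The identity Hessian).** For $H=I$ and constraints $x\ge0$, optimality depends only on the signs of the affine functions $f_i(\theta)$. Following a segment gives $\operatorname{dist}(\mathcal A,\tilde{\mathcal A})=|\mathcal A\triangle\tilde{\mathcal A}|\le m$. By Theorem 3, this fails in every neighborhood of $I$. The entries of $f$ in the construction have very different scales.

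**Corollary 2 (Parallel exploration).** Run Algorithm 1 of [1] from one initial set, processing all pending candidates simultaneously in each round. The worst-case number of rounds needed to find all of $\mathbb A^{\rm LICQ}$ is $2^m/m^{1/2+o(1)}$.

*Proof.* Each round advances one step along every valid sequence, so $D(m)+1$ rounds suffice. In the instance of Theorem 3, LICQ always holds, so only optimal sets generate candidates. Every initial set is at least half the stated distance from one of the two endpoint sets. ∎

### D. Comparison with related results

The closest result to Lemma 1 is due to Kane [11]. He showed that an intersection of $k\ge2$ halfspaces cuts $O(\sqrt{m\log k}\,2^m)$ edges of the hypercube. That theorem does not apply directly here, because the solution of (3) depends on the active set through a matrix inverse.

The proof of Lemma 1 adapts several known ideas. Step 2 combines the edge orientation behind McMullen's upper bound theorem [12] with linear independence in the style of Frankl and Pach [13]. Step 3 is a discrete counterpart of Nazarov's disjoint prisms over the facets of a convex body [14]. Its random order is used as in Lubell's proof of Sperner's theorem [15].

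Repeated folding is a standard source of exponentially many affine pieces [16]. Li, Liu and You [7] embed ReLU networks in mpQPs with two inequalities per unit. Lemma 2 uses one inequality per unit, through the weak-feedback limit of Xie and Seung [17]. The new ingredients in Theorem 3 are the checksum and the reuse of its meter.

## IV. Conclusion

The graph of optimal active sets has worst-case diameter $2^m/\sqrt m$, up to polylogarithmic factors. This is polynomially smaller than the hypercube permits, but it rules out a general subexponential bound on the depth of a parallel search from one starting set. The exact logarithmic factor remains open. For geometrically adjacent sets, the remaining question is the polynomial Hirsch conjecture.

## Appendix

### A. Proof of Theorem 1

*Upper bound.* Let both sets be optimal at $\theta$, with optimizer $x^*$. Put $q=-Hx^*-f(\theta)$, $\mathcal I=\mathcal A\cup\tilde{\mathcal A}$ and $r=\operatorname{rank}A_{\mathcal I}$. We may assume $r\ge1$. All constraints in $\mathcal I$ are tight. A subset of $\mathcal I$ is therefore optimal at $\theta$ exactly when the cone of its rows contains $q$.

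Extend $\mathcal A$ to a row basis $\mathcal B\subseteq\mathcal I$ in $r-|\mathcal A|$ valid steps. Choose $q'$ in the cone of $\mathcal B$, outside every span of fewer than $r$ rows. Take it so close to $q$ that every cone of rows containing $q'$ also contains $q$.

The polyhedron $P'=\{\lambda\ge0:A_{\mathcal I}^T\lambda=q'\}$ is nondegenerate. It has dimension $|\mathcal I|-r\le n$ and at most $|\mathcal I|$ facets. Its product with a suitable orthant has dimension $n$ and at most $n+r$ facets, so its diameter is at most $\Delta_n$. Each edge of $P'$ gives two valid steps: add the entering index, then remove the leaving one.

Walk from $\mathcal B$ to a basis $\mathcal B'$ that minimizes $\sum_{i\notin\tilde{\mathcal A}}\lambda_i$ over $P'$. By nondegeneracy, its reduced costs are nonnegative. It is also feasible for $q$, and hence optimal for $q$, where the minimum is zero. Thus $\mathcal B'\cap\tilde{\mathcal A}$ is optimal at $\theta$.

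Remove the indices of $\mathcal B'\setminus\tilde{\mathcal A}\subseteq\mathcal A$, and then add those of $\tilde{\mathcal A}\setminus\mathcal B'$. This takes at most $|\mathcal A|+n$ valid steps. The total is at most $2\Delta_n+2n$.

*Lower bound.* Take a simple polyhedron that attains $\Delta_n$, with $m\le2n$ facets. In slack coordinates it is $P=\{\lambda\ge0:A^T\lambda=q\}$, where $A$ has rank $r=m-n$. Pad $A$ and $q$ with zeros so that there are $n$ variables.

Let $\mathcal A,\tilde{\mathcal A}$ be the supports of two vertices at distance $\Delta_n$. Let $e,\tilde e$ be the indicator vectors of their complements, and consider

$$\text{minimize}\ \ \tfrac12\|x\|^2-q^Tx\qquad\text{subject to}\ \ Ax\le\theta_1e+\theta_2\tilde e,\qquad\theta\in[0,\delta]^2.$$

At $(\theta_1,0)$ with $\theta_1>0$, the set $\mathcal A$ is optimal with positive multipliers and positive inactive slacks. Its region is therefore full-dimensional. The same holds for $\tilde{\mathcal A}$, and both regions contain $0$.

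For small $\delta$, closedness implies that every nonempty region contains $0$. At $\theta=0$ we have $x^*=0$, and the set of multipliers is $P$. Hence $\mathbb A$ consists of the supersets of vertex supports, and $\mathbb A^{\rm LICQ}$ consists of the supports themselves.

A valid sequence must alternate between supports and sets of size $r+1$. Two distinct supports lie in a common set of that size exactly when their vertices are adjacent. The distance is thus $2\Delta_n$. ∎

### B. Proof of Lemma 2

Treat $x$ as a free variable and put $w_i=x_i-a_i(\theta,x)$. Then $w=Lx-\alpha(\theta)$, with $L$ unit lower triangular and $\alpha$ affine. Let $S=\operatorname{diag}(\varepsilon,\dots,\varepsilon^m)$, and minimize $\frac12\|Sw\|^2$ subject to $x\ge0$.

In the variables $Sx$, the constraints and active sets are unchanged. The Hessian becomes $(SLS^{-1})^T(SLS^{-1})$, which tends to $I$ as $\varepsilon\to0$.

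Up to positive scaling of its entries, the gradient is $\nu=S^{-2}L^TS^2w$. The matrix $S^{-2}L^TS^2$ also tends to $I$. A set $\mathcal A$ is optimal exactly when the solution of $x_{\mathcal A}=0$, $\nu_{\bar{\mathcal A}}=0$ satisfies $x,\nu\ge0$. At $\varepsilon=0$ this linear system is unit triangular, so its solution is continuous in $(\varepsilon,\theta)$ near $\varepsilon=0$.

Suppose that $\mathcal A$ is optimal along a sequence $(\varepsilon_r,\theta_r)\to(0,\theta)$. In the limit,

$$x,w\ge0,\qquad x_{\mathcal A}=0,\qquad w_{\bar{\mathcal A}}=0.$$

Thus $x_i=(a_i)_+$ for all $i$, and $\mathcal A$ fits $\theta$. There are finitely many sets and $[0,1]$ is compact, so all the claims hold for sufficiently small $\varepsilon>0$. ∎

### C. Proof of Lemma 3

On $I_s$ we have $x_j/\gamma=s_j(1-t_{j+1})$, and

$$t_j=\rho t_{j+1}\ \text{ if }s_j=0,\qquad t_j=1-\gamma t_{j+1}\ \text{ if }s_j=1.\tag{8}$$

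Fix $s_1,\dots,s_{j-1}$. The partial checksum $-\rho t_1+\sum_{i<j}x_i/\gamma$ is then affine in $t_j$. Its slope is $-g_j$, where $g_1=\rho$ and

$$g_{j+1}=\rho g_j\ \text{ if }s_j=0,\qquad g_{j+1}=1-\gamma g_j\ \text{ if }s_j=1.\tag{9}$$

This recursion preserves $[0,1]$, which proves the first claim.

Let $s$ and $s'$ differ at $j$, say with $s_j=0$ and $s_j'=1$. Put $\delta=|t_{k+1}-t'_{k+1}|$. By (8), $|t_{j+1}-t'_{j+1}|\le\delta$ and

$$t_j'-t_j=(1-t'_{j+1})+\rho(t'_{j+1}-t_{j+1}).$$

The sum $\sum_{i>j}x_i/\gamma$ is the same affine function of the output for both words. Its slope has magnitude at most $1$, by (9) started from $0$. Adding the contributions before, at and after $j$ gives

$$\big|\psi'-\psi-(1-g_j)(1-t'_{j+1})\big|\le2\delta.\tag{10}$$

Setting $\delta=0$ proves (a).

For (b), suppose that a point between $t_1$ and $t_1'$ lies in the core of a good word. That word begins with $s_1,\dots,s_{j-1}$, so this prefix has no $\ell$ consecutive zeros. We have $g_i\ge\rho$ initially and after every letter $1$. Hence $g_i\ge\rho^\ell$ for all $i\le j$.

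If $j=1$ or $s_{j-1}=0$, then $1-g_j\ge\gamma$. Otherwise $1-g_j=\gamma g_{j-1}$. In both cases $1-g_j\ge\gamma\rho^\ell$.

By (10), $(1-g_j)(1-t'_{j+1})\le3\eta$. Therefore, at both inputs,

$$1-t_{j+1}\le\frac{4\eta}{\gamma\rho^\ell}=\frac{\gamma\rho^\ell}{10}.$$

Between the two inputs, $t_j$ is affine in $t_1$, so $t_{j+1}$ is concave. The same bound therefore holds at the core point.

If $j=k$, the output at that point exceeds $7/8$, a contradiction. Otherwise $t_{j+2}\le\rho^\ell/10$ there. Since $t_{i+1}\le t_i/\rho$, those of $t_{j+2},\dots,t_{j+\ell+1}$ that are defined are at most $1/10$. Either the output is among them and is below $1/8$, or the word has $\ell$ consecutive zeros. Both are contradictions. ∎
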